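\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Dimension Reduction for Mat\'ern Posterior Variances in Few-Shot Example Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process methods for choosing which examples to annotate score each candidate by its posterior variance, often after projecting the text embeddings to a few dimensions. We determine how much of this score survives the projection when the response is a Mat\'ern process in the original space, with known smoothness $\nu$ and known length scale. The distortion of a projection measures its multiplicative effect on posterior variances, over all candidates, all annotated sets and all heteroscedastic noise levels. For $0<\nu<1$, large $N$ and $\log^2N\le m\le N$, the least distortion that can be guaranteed for $N$ points in $m$ dimensions is $\Theta((\log N/\log m)^{2\nu})$. A Gaussian random projection attains this order, and no map, linear or not, improves on it. For $\nu\ge1$, no finite distortion can be guaranteed below dimension $N-1$. We then consider the selection of $B$ examples under a partition matroid, given only a projection that preserves distances within a factor $1+\eps$, where $\eps\le1/2$. For $0<\nu<1$, a greedy rule with an $\ell_1$-penalized score obtains an $\Omega((1+\log B/\log(1/\eps))^{-\nu})$ fraction of the true optimal information gain, and no rule has a better worst-case order. For $\nu>1$ and $\eps\ge B^{-1/8}$, every rule loses a power of $B$ in the worst case. The positive results rest on a dimension-free property of kriging with $0<\nu<1$: with $n$ observations, limiting the $\ell_1$ norm of the weights to any sufficiently large $A$ raises the mean squared error by a factor $O((1+\log n/\log A)^\nu)$, which is sharp. All implied constants depend only on $\nu$.
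\end{abstract}

\section{Introduction}

A few-shot text-to-SQL system answers a new question with the help of examples retrieved from an annotated bank. Expert time limits the size of the bank, so its contents have to be chosen with care. \citet{pourhabib2026} makes this choice by Gaussian process (GP) design. The resulting algorithm, SHARP, takes at most one query from each semantic stratum and greedily maximizes information gain under query-dependent noise. In the main case study of that paper the embeddings have 2048 coordinates, while the Mat\'ern-$1/2$ kernel is evaluated on a 30-dimensional projection. The $1/2$-approximation guarantee therefore concerns the projected objective. Retrieval uses the original metric, and the paper names this mismatch as a limit of its analysis. We study the question behind it: how many dimensions does GP design need?

The Johnson--Lindenstrauss lemma \citep{jl1984} says that $O(\log N)$ dimensions nearly preserve the distances among $N$ points. This does not settle the matter. A posterior variance involves the inverse of an $n\times n$ kernel matrix, and changing each entry by $\eps$ can move an eigenvalue by $n\eps$. For instance, $n$ orthogonal unit vectors and $n$ nearly orthogonal unit vectors in a small space have almost the same distances. The second configuration satisfies many polynomial relations that the first does not, and a GP can use those relations to predict.

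The answer depends on whether the process is differentiable. For smoothness $\nu\ge1$, some pools admit no reduction at all with bounded distortion of the variances. For $0<\nu<1$, a random projection to $m$ dimensions, $\log^2N\le m\le N$, distorts all posterior variances by $O((\log N/\log m)^{2\nu})$, and on some pools every map distorts them by this order (Theorem~\ref{thm:main}). For the kernel used by SHARP the optimal distortion is thus $\Theta(\log N/\log m)$. The upper bound holds for all annotated sets at once. It does not depend on the noise, the ambient dimension or the conditioning of the kernel matrix.

For $0<\nu<1$ this gives SHARP a guarantee for the information gain in the original space, provided the projection nearly preserves distances. A penalized score reduces the loss in that guarantee to its square root, which is the best worst-case order for any rule that sees only the projection (Theorems~\ref{thm:design} and~\ref{thm:designlower}). The main step is to show that rough kriging gains little from large cancelling weights (Theorem~\ref{thm:stable}). The same fact bounds the loss from using a few retrieved examples in place of the whole bank.

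\section{Problem Formulation}
\label{sec:formulation}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive constants depending only on $\nu$. The letter $C$ denotes such a constant, and logarithms are natural.

\subsection{Gaussian Process Prior and Heteroscedastic Noise}

The pool $\cC\subset\R^d$ consists of $N$ distinct points, and $d$ is arbitrary. The response $f$ is a centered GP with the Mat\'ern covariance of smoothness $\nu>0$, written as a mixture of Gaussian kernels:
\begin{equation}
\Sigma_{xy}=\int_0^\infty e^{-t\|x-y\|^2}\rho(t)\,dt,\qquad \rho(t)=\frac{t^{-1-\nu}e^{-1/t}}{\Gamma(\nu)}. \label{eq:matern}
\end{equation}
For $\nu=1/2$ this is $e^{-2\|x-y\|}$. Other length scales and signal variances are obtained by rescaling the pool and the noise. The variogram $\gamma$ is defined by $\gamma(\|x-y\|)=1-\Sigma_{xy}$.

Annotating $y$ reveals $Y_y$, which is $f(y)$ plus independent Gaussian noise of known variance $\sigma^2(y)>0$. Fix a bank $\cS\subset\cC$ and a query $x\in\cC\setminus\cS$. For weights $w\in\R^{\cS}$, let $\mu$ be the vector with $\mu_x=1$ and $\mu_y=-w_y$ on $\cS$. The predictor $\sum_yw_yY_y$ has mean squared error
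\begin{equation}
\cR(w)=\mu^\top\Sigma\mu+\sum_{y\in\cS}\sigma^2(y)w_y^2, \label{eq:risk}
\end{equation}
and the posterior variance is $P(x\mid\cS)=\mathrm{Var}(f(x)\mid Y_{\cS})=\min_w\cR(w)$.

\subsection{Experimental Design via Information Gain}

Following \citet{pourhabib2026}, we split the pool into non-empty strata $C_1,\dots,C_K$. A set is feasible if it has at most one point in each stratum and at most $B$ points in total, where $2\le B\le K$. The objective is the information gain $F(\cS)=I(Y_{\cS};f)$. It is monotone and submodular \citep{krause2005}, with marginal gains
\begin{equation}
F(\cS\cup\{x\})-F(\cS)=\tfrac12\log\big(1+P(x\mid\cS)/\sigma^2(x)\big). \label{eq:gain}
\end{equation}
Let $OPT$ be its maximum over feasible sets. The symbols $F$, $OPT$ and $P$ always refer to the original coordinates.

\subsection{Projections and Their Distortion}

By a \emph{projection} we mean any map $\psi:\cC\to\R^m$, possibly nonlinear and tailored to the pool. Let $\cR_\psi$ and $P_\psi$ be the error and the variance obtained when \eqref{eq:matern} is evaluated at the points $\psi(y)$. The \emph{distortion} of $\psi$ is the least product $D_-D_+$ such that
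\begin{equation}
P(x\mid\cS)/D_-\;\le\;P_\psi(x\mid\cS)\;\le\;D_+\,P(x\mid\cS) \label{eq:distortion}
\end{equation}
for all $x$, all $\cS$ and all noise functions. The empty bank forces $D_\pm\ge1$. By concavity, \eqref{eq:distortion} implies the same inequalities for marginal gains, and hence for $F$. Conversely, the inequalities for marginal gains give \eqref{eq:distortion} as $\sigma^2(x)\to\infty$.

Let $D_\nu(N,m)$ be the supremum, over pools of $N$ points, of the infimum of the distortion over projections to $\R^m$.

\begin{theorem}[Optimal Distortion of Posterior Variances]
\label{thm:main}
There is an absolute constant $N_0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $0<\nu<1$, $N\ge N_0$ and $\log^2N\le m\le N$, then
\[
D_\nu(N,m)\asymp\Big(\frac{\log N}{\log m}\Big)^{2\nu}.
\]
For each pool, a matrix with independent $\mathcal N(0,1/m)$ entries achieves the upper bound with probability at least $1-1/N$.
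\item[(ii)] If $\nu\ge1$ and $m\le N-2$, then $D_\nu(N,m)=\infty$.
\end{enumerate}
\end{theorem}

Every pool embeds isometrically in $\R^{N-1}$, so the range in (ii) cannot be extended. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{The Penalized Greedy Algorithm}
\label{sec:algorithm}

\subsection{Accounting for the Projection}

For $0<\eps\le1/2$, call $\psi$ \emph{$\eps$-faithful} if
\[
(1+\eps)^{-1}\|y-z\|\le\|\psi(y)-\psi(z)\|\le(1+\eps)\|y-z\|\qquad\text{for all }y,z\in\cC.
\]
The Gaussian matrix of Theorem~\ref{thm:main} is $\eps$-faithful with probability at least $1-1/N$ once $m$ exceeds an absolute constant times $\eps^{-2}\log N$ \citep{jl1984,dasgupta2003}. A faithful projection reports the error of a predictor accurately if the weights are small and local.

\begin{lemma}[Error of a Fixed Predictor]
\label{lem:perturb}
Let $\psi$ be $\eps$-faithful, and let $w$ be supported on $\cS_r=\{y\in\cS:\|\psi(y)-\psi(x)\|\le r\}$. Then
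\[
|\cR(w)-\cR_\psi(w)|\le3\eps\,\gamma(2r)\,(1+\|w\|_1)^2 .
\]
\end{lemma}

\begin{proof}
We have $\mu^\top\Sigma\mu=(\sum_y\mu_y)^2-\sum_{y,z}\mu_y\mu_z\gamma(\|y-z\|)$. The function $\gamma$ is increasing, and $\gamma(\lambda r)\le\lambda^2\gamma(r)$ for $\lambda\ge1$. On the support of $\mu$, the projection therefore changes each value of $\gamma$ by at most $3\eps\gamma(2r)$.
\end{proof}

\subsection{Greedy Selection with a Penalized Score}

We score a candidate by the smallest true error that Lemma~\ref{lem:perturb} can certify:
\begin{equation}
\widehat P(x\mid\cS)=\min_{r\ge0}\ \min_{w\in\R^{\cS_r}}\Big\{\cR_\psi(w)+3\eps\,\gamma(2r)\,(1+\|w\|_1)^2\Big\}. \label{eq:score}
\end{equation}
This uses only the projected coordinates. At most $|\cS|+1$ radii matter, and each gives a convex quadratic program. The link between perturbed data and $\ell_1$ penalties is familiar from robust regression \citep{xu2010}, and penalized kriging has been proposed for neighbor selection \citep{cuevas2026}. Algorithm~\ref{alg:greedy} is SHARP with $\widehat P$ in place of $P_\psi$.

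\begin{algorithm}[H]
\caption{Penalized stratified greedy selection}
\label{alg:greedy}
\begin{algorithmic}[1]
\Require Projected pool $\psi(\cC)$, accuracy $\eps$, smoothness $\nu$, noise $\sigma^2$, strata $C_1,\dots,C_K$, budget $B$.
\State $\cS\gets\emptyset$
\For{$i=1$ \textbf{to} $B$}
\State Among points whose stratum does not meet $\cS$, find $x_i$ maximizing $\widehat P(x\mid\cS)/\sigma^2(x)$
\State $\cS\gets\cS\cup\{x_i\}$
\EndFor
\State \textbf{return} $\cS$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\label{sec:theory}

The score \eqref{eq:score} is useful only if some predictor with small, local weights is nearly optimal. We first show that such a predictor exists, and then draw the consequences for selection and for retrieval.

\subsection{Theoretical Guarantees: Kriging with Bounded Weights}

All the losses are powers of
\[
L(n,A)=1+\frac{\log n}{\log A}.
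\]

\begin{theorem}[Stable Kriging]
\label{thm:stable}
Let $0<\nu<1$ and $n\ge2$.
\begin{enumerate}
\item[(i)] There are $A_0,C_0$, depending only on $\nu$, with the following property. Let $|\cS|\le n$, $x\notin\cS$ and $A\ge A_0$, let the noise be arbitrary, and put $Q=C_0L(n,A)^\nu P(x\mid\cS)$. Then some $w$ satisfies
\[
\cR(w)\le Q,\qquad\|w\|_1\le A,\qquad w_y=0\ \text{ whenever }\|y-x\|^2>Q^{1/\nu}\log A .
\]
\item[(ii)] For every $A\ge2$ there are $x$ and $\cS$ with $|\cS|\le n$ such that, for all sufficiently small noise, $\cR(w)\gtrsim L(n,A)^\nu P(x\mid\cS)$ whenever $\|w\|_1\le A$ or $w$ has at most $A$ non-zero entries.
\end{enumerate}
\end{theorem}

The proof of (i) is by duality. If no such weights exist, there is a function of small norm that equals $1$ at $x$ and is at most $1/A$ on the nearby bank, apart from a part hidden by the noise. A power $p\asymp L(n,A)$ of this function is polynomially small in $n$ there, and so certifies a lower bound on $P(x\mid\cS)$. The difficulty is that a plain $p$th power can have norm exponential in $p$. Lemma~\ref{lem:power} first flattens the function at $x$ and then damps it, which brings the cost down to $p^\nu$.

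\subsection{Theoretical Guarantees: Design in a Projection}

\begin{theorem}[Variances under a Faithful Projection]
\label{thm:variance}
Let $0<\nu<1$ and $n\ge2$, let $\psi$ be $\eps$-faithful, and put $L=L(n,1/\eps)$. For every bank with $|\cS|\le n$, every $x\notin\cS$ and every noise function,
\[
L^{-\nu}P(x\mid\cS)\lesssim P_\psi(x\mid\cS)\lesssim L^\nu P(x\mid\cS),\qquad
P(x\mid\cS)\le\widehat P(x\mid\cS)\lesssim L^\nu P(x\mid\cS).
\]
\end{theorem}

The ordinary score can err in both directions, which accounts for the exponent $2\nu$ in Theorem~\ref{thm:main}. The penalized score errs in one direction only.

\begin{theorem}[Approximation Guarantee in the Original Space]
\label{thm:design}
Let $0<\nu<1$ and let $\psi$ be $\eps$-faithful. The output $\cS$ of Algorithm~\ref{alg:greedy} satisfies
\[
F(\cS)\gtrsim L(B,1/\eps)^{-\nu}\,OPT .
\]
With the unpenalized score $P_\psi$, the output satisfies $F(\cS)\gtrsim L(B,1/\eps)^{-2\nu}\,OPT$.
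\end{theorem}

\begin{remark}[How Many Dimensions Suffice]
Let $0<\nu<1$. A random projection to $O(\log N)$ dimensions lets Algorithm~\ref{alg:greedy} lose only a factor $O((\log B)^\nu)$. For $0<\delta\le1$, a random projection to $O(B^\delta\log N)$ dimensions gives the constant factor $O(\delta^{-\nu})$.
\end{remark}

A \emph{selection rule} is any procedure, possibly randomized and of unlimited running time, that outputs a feasible set from the inputs of Algorithm~\ref{alg:greedy}.

\begin{theorem}[Limits of Selection from a Projection]
\label{thm:designlower}
Let $B\ge2$ and $0<\eps\le1/2$. In each of the following cases, for every selection rule, there is a stratified pool with $\sigma^2\equiv1$ and an $\eps$-faithful projection to $O(\eps^{-2}\log B)$ dimensions on which the output $\cS$ satisfies the stated bound.
\begin{enumerate}
\item[(i)] If $0<\nu<1$, then $\E F(\cS)\lesssim L(B,1/\eps)^{-\nu}\,OPT$.
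\item[(ii)] If $\nu>1$ and $\eps\ge B^{-1/8}$, then $\E F(\cS)\lesssim B^{-c}\,OPT$, where $c>0$ depends only on $\nu$.
\end{enumerate}
\end{theorem}

Thus Algorithm~\ref{alg:greedy} has the optimal worst-case order for rough kernels. For $\nu>1$, the failure of dimension reduction is already visible at unit noise.

\paragraph{Relation to earlier work.} The design problem and the stratified greedy rule are those of \citet{pourhabib2026}. The passage from approximate marginal gains to a matroid guarantee is standard \citep{fisher1978,goundan2007}. Random projections are optimal for distances \citep{larsen2017}, and they preserve clustering costs \citep{makarychev2019} and several distance-based diversity measures \citep{gao2025}. They also preserve volumes of simplices, which are determinants for the linear kernel, when the target dimension is at least linear in the number of vertices \citep{magen2007}. For kernel regression after dimension reduction, \citet{guhaniyogi2016} and \citet{eckstein2023} give convergence rates and stability estimates. The robustness theory of \citet{wang2020} and the screening results of \citet{stein2011} concern a fixed dimension. We are not aware of an earlier determination of the distortion of posterior variances.

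Several ideas in the proofs are borrowed. Amplifying a small error by taking powers is the device behind the rank bounds of \citet{alon2009}. The split of a kernel into a low-rank polynomial part and a remainder is central to \citet{elkaroui2010} and \citet{ghorbani2021}. Lemma~\ref{lem:extrapolate} is a finite relative of L\'evy's observation that Brownian motion indexed by a Hilbert space can be extrapolated from spherical means \citep[see][]{mckean1963}. Counting sign patterns is a classical way to rule out embeddings \citep{matousek2002}.

\subsection{From the Annotated Bank to a Few Retrieved Examples}

A prompt holds only a few demonstrations, whereas $P(x\mid\cS)$ conditions on the entire bank. Within the GP model, Theorem~\ref{thm:stable} bounds the difference.

\begin{proposition}[Few-Shot Prediction]
\label{prop:retrieval}
Let $0<\nu<1$, $n,k\ge2$, $|\cS|\le n$, and $\sigma^2\le\sigma^2_{\max}$ on $\cS$. For every $x\notin\cS$ there is $\cT\subseteq\cS$ with $|\cT|\le k$ and
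\[
P(x\mid\cT)\lesssim L(n,k)^\nu P(x\mid\cS)+\sigma^2_{\max}/\sqrt k .
\]
The order of the factor $L(n,k)^\nu$ cannot be improved.
\end{proposition}

\begin{proof}
We use Maurey's sampling argument \citep{pisier1981}. Take $w$ and $Q$ from Theorem~\ref{thm:stable}(i) with $A=A_0k^{1/4}$. If $w=0$, take $\cT=\emptyset$. Otherwise fix $y_0$ in the support of $w$, and draw $y_1,\dots,y_{k-1}$ independently with probabilities $|w_y|/\|w\|_1$. The predictor
\[
\Big(\sum_yw_y\Big)Y_{y_0}+\frac{\|w\|_1}{k-1}\sum_{i=1}^{k-1}\mathrm{sign}(w_{y_i})(Y_{y_i}-Y_{y_0})
\]
uses at most $k$ labels, and its average over the draws is $\sum_yw_yY_y$. Since $\gamma(r)\lesssim r^{2\nu}$, its expected squared error is at most $Q+\frac{A^2}{k-1}\big(CQ(\log A)^\nu+2\sigma^2_{\max}\big)$. Some draw does at least this well, which gives the bound. Sharpness follows from Theorem~\ref{thm:stable}(ii) with $A=k$ and $\sigma_{\max}\to0$.
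\end{proof}

\paragraph{Scope of the results.} The smoothness and the length scale are assumed known. The upper bounds need a faithful projection, which UMAP and PCA need not provide. The constants have not been optimized, so we do not certify the 30-dimensional configuration of \citet{pourhabib2026}, and we report no experiments. The lower bounds in Theorem~\ref{thm:main} concern individual variances and use arbitrarily small noise. Theorem~\ref{thm:designlower} concerns information gain at unit noise, but it uses a worst-case faithful projection and does not cover $\nu=1$. Proposition~\ref{prop:retrieval} describes the GP predictor, not the behavior of a language model.

\section{Conclusion}

Mat\'ern posterior variances admit dimension reduction with a guaranteed distortion exactly when $\nu<1$. In that range, for large $N$ and $\log^2N\le m\le N$, the optimal distortion has order $(\log N/\log m)^{2\nu}$, and a random projection attains it. For selection from a faithful projection, an $\ell_1$ penalty in the greedy score gives the optimal worst-case order of approximation. This supplies a reason to prefer the exponential kernel when a design is computed in reduced coordinates. The optimal distortion of the set function $F$, as opposed to its marginal gains, remains open.

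\appendix

\section{Mathematical Background}
\label{app:background}

\subsection{The Mat\'ern Kernel on a Sphere}

From \eqref{eq:matern}, $\gamma(r)\asymp\int\min(1,tr^2)\rho(t)\,dt$. For $r\le1$ this has order $r^{2\nu}$ if $\nu<1$, order $r^2\log(e/r)$ if $\nu=1$, and order $r^2$ if $\nu>1$.

For unit vectors $v,v'$ and $0<r\le1$, expanding $e^{2tr^2\langle v,v'\rangle}$ gives
\begin{equation}
\Sigma_{rv,rv'}=\sum_{j\ge0}a_j(r)\langle v,v'\rangle^j,\qquad a_j(r)=\int_0^\infty e^{-2tr^2}\frac{(2tr^2)^j}{j!}\rho(t)\,dt. \label{eq:sphere}
\end{equation}
Each term is a positive semidefinite kernel. In $\R^m$ the terms with $j<p$ together have rank at most $\binom{m+p-1}{p-1}$. The remaining terms have diagonal $T_p(r)=\sum_{j\ge p}a_j(r)$. Restricting the integral for $a_1$ to $t\le r^{-2}$, and applying Markov's inequality to the Poisson tail, we get
\begin{equation}
a_1(r)\gtrsim\gamma(r)\quad(\nu>0),\qquad
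T_p(r)\le\int\min(1,2tr^2/p)\rho(t)\,dt\lesssim r^{2\nu}p^{-\nu}\quad(\nu<1). \label{eq:tails}
\end{equation}

As the noise decreases to zero, $P$ and $P_\psi$ decrease to their noiseless values. Hence \eqref{eq:distortion} also holds without noise. The noiseless variance given one point at distance $r$ lies between $\gamma(r)$ and $2\gamma(r)$.

\subsection{Multiplier Norms}

Fix a finite set $X$ in a Euclidean space, and let $G_t=(e^{-t\|y-z\|^2})_{y,z\in X}$. For a finite measure $\lambda$ on $[0,\infty)$ put $G_\lambda=\int G_t\,\lambda(dt)$, so that $\Sigma=G_\rho$. The entrywise product satisfies $G_\lambda\circ G_{\lambda'}=G_{\lambda*\lambda'}$, and $\lambda\le\lambda'$ implies $G_\lambda\preceq G_{\lambda'}$. For $\tau>0$ define the probability density $\pi(t)=\nu\tau^\nu(\tau+t)^{-1-\nu}$ and the matrix $H=G_\pi$. For $h\in\R^X$ let
\[
\|h\|_\tau=\min\{a\ge0:(hh^\top)\circ H\preceq a^2H\}=\big\|H^{-1/2}\,\mathrm{diag}(h)\,H^{1/2}\big\|_{\mathrm{op}} .
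\]
This is the multiplier norm of the kernel $H$ \citep{agler2002}. It is submultiplicative under pointwise products, it dominates $\max|h|$, and $\|1\|_\tau=1$.

\subsection{Sign Patterns and H\"older Extension}

If $k\ge v\ge2$, then $k$ real polynomials of degree at most two in $v$ variables have at most $(100k/v)^v$ sign patterns in $\{-,0,+\}^k$ (\citealp{warren1968}; \citealp[Theorem~6.2.1]{matousek2002}). A bounded real H\"older function on a subset of a metric space extends to the whole space with the same H\"older constant and the same bound \citep{mcshane1934}.

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Upper Bounds}

In this subsection $0<\nu<1$, $X=\cS\cup\{x\}$ and $|\cS|\le n$ with $n\ge2$. We place $x$ at the origin and write $u(y)=\|y\|^2$.

\begin{lemma}[Multiplier Estimates]
\label{lem:mult}
Let $h\in\R^X$.
\begin{enumerate}
\item[(a)] If $hh^\top\preceq G_t$, then $\|h\|_\tau\le1+t/\tau$. In particular, $\|e^{-tu}\|_\tau\le1+t/\tau$.
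\item[(b)] Suppose $hh^\top\preceq G_\lambda$, where $\lambda$ has mass at most $a^2$ and has density at most $a^2\tau^\nu t^{-1-\nu}$ on $(\tau,\infty)$. Then $\|h\|_\tau\lesssim a$.
\item[(c)] $|h(y)-h(z)|\lesssim\|h\|_\tau(\sqrt\tau\|y-z\|)^\nu$ for all $y,z$.
\item[(d)] If $|h|\le1$ and $|h(y)-h(z)|\le(\sqrt\tau\|y-z\|)^\nu$ for all $y,z$, then $\|h\|_\tau\lesssim n^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} For $v\ge t$ we have $\pi(v-t)\le(1+t/\tau)^{1+\nu}\pi(v)$. By the Schur product theorem, $(hh^\top)\circ H\preceq G_t\circ H\preceq(1+t/\tau)^2H$. The function $e^{-tu}$ is a column of $G_t$, so it satisfies the hypothesis.

\emph{Part (b).} It suffices to show that $\int_{t\le v}\pi(v-t)\lambda(dt)\lesssim a^2\pi(v)$. If $t\le v$ and $t\le\max(\tau,v/2)$, then $t\le(\tau+v)/2$, so $\pi(v-t)\le4\pi(v)$. These $t$ contribute at most $4a^2\pi(v)$. If $t>\max(\tau,v/2)$, then $t\ge(\tau+v)/3$, so the density of $\lambda$ at $t$ is at most $9a^2\pi(v)/\nu$. Since $\pi$ has mass one, these $t$ contribute at most $9a^2\pi(v)/\nu$.

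\emph{Part (c).} Let $a=\|h\|_\tau$. The $2\times2$ principal minor of $a^2H-(hh^\top)\circ H$ at $y,z$ is non-negative. This rearranges to
\[
a^2(h(y)-h(z))^2\le(a^2-h(y)h(z))^2(1-H_{yz}^2)\le8a^4(1-H_{yz}).
\]
Moreover $1-H_{yz}\le\int\min(1,t\|y-z\|^2)\pi(t)\,dt\lesssim(\tau\|y-z\|^2)^\nu$.

\emph{Part (d).} Rescale so that $\tau=1$, and let $\theta$ be a standard Gaussian vector. By a union bound, with probability at least $1/2$ we have $|\langle\theta,y-z\rangle|\ge\|y-z\|/(n+1)^2$ for all pairs in $X$.

On this event, define a piecewise linear $g:\R\to\R$ with $g(\langle\theta,y\rangle)=h(y)$ as follows. Interpolate linearly across gaps of length at most $2$. In longer gaps and at the two ends, go linearly to zero over length $1$ from each adjacent point. Then $|g|\le1$, and $g$ is supported on at most $2(n+1)$ pieces. These have lengths $l_j\le2$ and increments $|\Delta_j|\le(n+1)^2l_j^\nu$. Transforming $g'$ gives
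\[
|\hat g(\xi)|\le\sum_j\frac{|\Delta_j|}{|\xi|}\min\Big(1,\frac2{l_j|\xi|}\Big).
\]
Since $0<\nu<1$, the $j$th term has norm $C|\Delta_j|l_j^{-\nu}$ in $L^2(|\xi|^{1+2\nu}d\xi)$. Together with $\|g\|_2^2\le4(n+1)$, this gives $\int|\hat g|^2(1+|\xi|)^{1+2\nu}d\xi\lesssim n^6$. By Fourier inversion and the Cauchy--Schwarz inequality, every $\mu\in\R^X$ satisfies
\[
(\mu^\top h)^2\lesssim n^6\int\Big|\sum_y\mu_ye^{i\xi\langle\theta,y\rangle}\Big|^2(1+|\xi|)^{-1-2\nu}d\xi
\]
on the event. The left side does not depend on $\theta$. Taking expectations gives $hh^\top\preceq Cn^6G_\lambda$, where $\lambda$ is the image of $(1+|\xi|)^{-1-2\nu}d\xi$ under $t=\xi^2/2$. This measure has finite mass and density at most $Ct^{-1-\nu}$, so (b) applies.
\end{proof}

\begin{lemma}[Variance Certificate]
\label{lem:certificate}
Let $\tau\ge1$, and allow zero noise. Suppose that $h(x)=1$, $\|h\|_\tau\le6$, and $|h(y)|\le\max\{n^{-3},\sigma(y)\beta_y\}$ for all $y\in\cS$. Then
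\[
P(x\mid\cS)\Big(\tau^\nu+\sum_y\beta_y^2\Big)\gtrsim1 .
\]
\end{lemma}

\begin{proof}
Let $Z=\{y\in\cS:|h(y)|\le n^{-3}\}$. On $Z$ we have $h^2\le n^{-6}$, and Lemma~\ref{lem:mult}(c) gives $|h(y)^2-h(z)^2|\lesssim n^{-3}(\sqrt\tau\|y-z\|)^\nu$. Extend $h^2|_Z$ to a function $h_0$ on $X$ with the same two bounds, taking $h_0=0$ if $Z$ is empty. By Lemma~\ref{lem:mult}(d), $\|h_0\|_\tau\lesssim1$.

The function $h_1=h^2-h_0$ therefore has $\|h_1\|_\tau\lesssim1$ and $h_1(x)\ge1/2$. It vanishes on $Z$, and $|h_1|\le7|h|$ on $\cS\setminus Z$. Hence $|h_1(y)|\le7\sigma(y)|\beta_y|$ on all of $\cS$.

Put $g(y)=h_1(y)H_{yx}e^{-\tau u(y)}$. Then $gg^\top\preceq(h_1h_1^\top)\circ H\circ G_\tau\preceq C\,H\circ G_\tau$. The mixing density of $H\circ G_\tau$ is $\nu\tau^\nu t^{-1-\nu}1_{t\ge\tau}$, which is at most $C\tau^\nu\rho(t)$ because $\tau\ge1$. So $gg^\top\preceq C\tau^\nu\Sigma$. For any $w$, with $\mu$ as in \eqref{eq:risk}, the Cauchy--Schwarz inequality gives
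\[
\tfrac12\le g(x)=\mu^\top g+\sum_yw_yg(y)\lesssim\cR(w)^{1/2}\Big(\tau^\nu+\sum_y\beta_y^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Powers of Bounded Norm]
\label{lem:power}
Let $\kappa=\lceil4/\nu\rceil$. There is $M\ge2$, depending only on $\nu$, with the following property. Let $s>0$, and let $\varphi=\Sigma\mu$ for some $\mu\in\R^X$, with $\varphi(x)=1$ and $\mu^\top\Sigma\mu\le s^\nu$. Then for every integer $p\ge1$, with $\tau=M\kappa ps$,
\[
\big\|\big(1-(1-\varphi)^\kappa\big)^p\,(1+su)^{-M\kappa p}\big\|_\tau\le3 .
\]
\end{lemma}

\begin{proof}
Write $E_q=(1+su)^{-q}=\E e^{-sV_qu}$, where $V_q$ has the Gamma distribution with shape $q$ and scale one. By Lemma~\ref{lem:mult}(a), $\|E_q\|_\tau\le2$ for $q\le\tau/s$. We claim that, for any $\tau$,
\begin{equation}
\|(1-\varphi)E_q\|_\tau\le C_1q^{-\nu/4}\qquad\text{whenever }2\le q\le\tau/s, \label{eq:onefactor}
\end{equation}
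where $C_1\ge1$ depends only on $\nu$.

Put $t_0=s\sqrt q\le\tau$. Let $\varphi_t=G_t\mu$ and $b_t=(\mu^\top G_t\mu)^{1/2}$, so that $|\varphi_t(x)|\le b_t$ and $\int b_t^2\rho\,dt\le s^\nu$. With $\varphi^+=\int_{t_0}^\infty\varphi_t\rho\,dt$ and $\tilde\varphi_t=\varphi_t-\varphi_t(x)e^{-tu}$, we have
\begin{equation}
\varphi-1=\varphi^+-\varphi^+(x)+\int_0^{t_0}\big[\tilde\varphi_t-\varphi_t(x)(1-e^{-tu})\big]\rho(t)\,dt. \label{eq:split}
\end{equation}

\emph{Step 1: the rough part.} By the Cauchy--Schwarz inequality, $\varphi^+(\varphi^+)^\top\preceq G_\lambda$ with $\lambda=s^\nu\rho\,1_{t>t_0}$. This measure satisfies the hypotheses of Lemma~\ref{lem:mult}(b) with $a^2=C(s/t_0)^\nu$. Hence $|\varphi^+(x)|\le\|\varphi^+\|_\tau\lesssim q^{-\nu/4}$.

\emph{Step 2: the functions $\tilde\varphi_t$, for $t\le t_0$.} We have $\tilde\varphi_t=\tilde G_t\mu$, where
\[
\tilde G_t(y,z)=e^{-tu(y)-tu(z)}\big(e^{2t\langle y,z\rangle}-1\big),\qquad0\preceq\tilde G_t\preceq G_t .
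\]
So $\tilde\varphi_t\tilde\varphi_t^\top\preceq b_t^2\tilde G_t$. For $v>0$, comparing power series shows that $e^{2t\langle y,z\rangle}-1\preceq\frac t{t+v}e^{2(t+v)\langle y,z\rangle}$ as kernels. The function $g=\tilde\varphi_te^{-vu}$ therefore satisfies $gg^\top\preceq b_t^2(t/v)G_{t+v}$. Apply Lemma~\ref{lem:mult}(a) and average over $v=sV_q$. Since $\E V_q^{-1}=1/(q-1)$, we obtain
\[
\|\tilde\varphi_tE_q\|_\tau\le b_t\sqrt{t/s}\;\E\big[V_q^{-1/2}(2+V_q/q)\big]\lesssim b_t\sqrt{t/(sq)}\le b_t\sqrt{t/t_0}.
\]

\emph{Step 3: the radial functions, for $t\le t_0$.} We use the identities
\[
1-e^{-tu}=u\int_0^te^{-vu}dv,\qquad
suE_q=E_{q-1}-E_q=\E\Big[\Big(1-\frac{V_{q-1}}{q-1}\Big)e^{-sV_{q-1}u}\Big].
\]
The integral has norm at most $2t$. The variance of $V_{q-1}/(q-1)$ is $1/(q-1)$, so Lemma~\ref{lem:mult}(a) and the Cauchy--Schwarz inequality give $\|suE_q\|_\tau\lesssim q^{-1/2}$. Hence $\|(1-e^{-tu})E_q\|_\tau\lesssim t/t_0\le\sqrt{t/t_0}$.

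By Steps 2 and 3, the integral in \eqref{eq:split}, multiplied by $E_q$, has norm at most a constant times
\[
\int_0^{t_0}b_t\sqrt{t/t_0}\,\rho\,dt\le s^{\nu/2}\Big(\frac1{t_0}\int_0^{t_0}t\rho\,dt\Big)^{1/2}\lesssim(s/t_0)^{\nu/2}=q^{-\nu/4},
\]
where we used $\nu<1$. With Step 1 this proves \eqref{eq:onefactor}.

\emph{Step 4: the binomial expansion.} Take $M=2eC_1^\kappa$. In each term of the expansion we share the damping equally among the factors $1-\varphi$:
\[
\big(1-(1-\varphi)^\kappa\big)^pE_{M\kappa p}=E_{M\kappa p}+\sum_{j=1}^p(-1)^j\binom pj\big[(1-\varphi)E_{Mp/j}\big]^{\kappa j}.
\]
The first term has norm at most $2$. By \eqref{eq:onefactor} and $\kappa\nu\ge4$, the $j$th term of the sum has norm at most $(ep/j)^j\big(C_1^\kappa j/(Mp)\big)^j=2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(i)]
Take $A_0=4^{\kappa+1}$. If $Q\ge1$, then $w=0$ works. So assume $Q<1$ and put $s=Q^{-1/\nu}>1$. Let $\cS_0=\{y\in\cS:su(y)\le\log A\}$, and let $w$ minimize $\cR$ over $\{w\in\R^{\cS_0}:\|w\|_1\le A\}$. Suppose that $\cR(w)>Q$.

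\emph{Step 1: a dual function.} With $\mu$ as in \eqref{eq:risk}, put $\varphi_0=\Sigma\mu$ and $b_y=\varphi_0(y)-\sigma^2(y)w_y$ for $y\in\cS_0$. The gradient of $\cR$ at $w$ is $-2b$, so optimality gives $\sum_yw_yb_y=A\|b\|_\infty$. (Both sides are zero if $\cS_0$ is empty.) Hence
\[
\varphi_0(x)=\cR(w)+A\|b\|_\infty .
\]
Define $\varphi=\varphi_0/\varphi_0(x)$ and $\alpha_y=\sigma(y)|w_y|/\varphi_0(x)$. Then $\varphi(x)=1$, and
\[
|\varphi(y)|\le\sigma(y)\alpha_y+\frac1A\ \text{ on }\cS_0,\qquad
\frac{\mu^\top\Sigma\mu}{\varphi_0(x)^2}+\sum_y\alpha_y^2=\frac{\cR(w)}{\varphi_0(x)^2}\le\frac1Q=s^\nu .
\]

\emph{Step 2: amplification.} Let $p=\lceil6\log n/\log A\rceil$ and $\tau=M\kappa ps$, and put
\[
h=\big(1-(1-\varphi)^\kappa\big)^p(1+su)^{-M\kappa p}e^{-\tau u}.
\]
Then $h(x)=1$. Lemmas~\ref{lem:power} and~\ref{lem:mult}(a) give $\|h\|_\tau\le6$ and $|h|\le3e^{-\tau u}$. Where $|\varphi|\le1$ we also have $|h|\le(2^\kappa|\varphi|)^p$. These two pointwise bounds imply $|h|\le3\cdot2^\kappa|\varphi|$ everywhere. There are three cases for $y\in\cS$.
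\begin{itemize}
\item If $y\notin\cS_0$, then $|h(y)|\le3A^{-p}\le A^{-p/2}\le n^{-3}$.
\item If $y\in\cS_0$ and $\sigma(y)\alpha_y\le1/A$, then $|h(y)|\le(2^{\kappa+1}/A)^p\le A^{-p/2}\le n^{-3}$.
\item Otherwise $|\varphi(y)|\le2\sigma(y)\alpha_y$, so $|h(y)|\le6\cdot2^\kappa\sigma(y)\alpha_y$.
\end{itemize}
Lemma~\ref{lem:certificate} now yields
\[
1\lesssim P(x\mid\cS)(\tau^\nu+s^\nu)\lesssim\frac{L(n,A)^\nu P(x\mid\cS)}Q=\frac1{C_0}.
\]
The implied constants do not involve $C_0$, so this is a contradiction for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
The definition \eqref{eq:score} and Lemma~\ref{lem:perturb} give $\widehat P\ge\max(P,P_\psi)$. Take $w$ and $Q$ from Theorem~\ref{thm:stable}(i) with $A=\max(A_0,\eps^{-1/3})$, so that $L(n,A)\le3L$. Use this $w$ in \eqref{eq:score} with $r=(1+\eps)(Q^{1/\nu}\log A)^{1/2}$. By Lemma~\ref{lem:perturb} and $\gamma(2r)\lesssim Q(\log A)^\nu$,
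\[
\widehat P\le\cR(w)+6\eps\gamma(2r)(1+A)^2\lesssim Q(1+\eps A^3)\lesssim L^\nu P .
\]
In particular $P_\psi\lesssim L^\nu P$. The inverse of $\psi$ is also $\eps$-faithful, so $P\lesssim L^\nu P_\psi$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
Take $\eps=m^{-1/5}$. Then $m\eps^2\ge(\log N)^{6/5}$. For large $N$, the Gaussian matrix is therefore $\eps$-faithful with probability at least $1-1/N$. Apply Theorem~\ref{thm:variance} with $n=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Suppose the score lies between $P/D_-$ and $D_+P$ on banks of size at most $B$, and put $D=D_-D_+$. The chosen point then has a true value of $P/\sigma^2$ at least $1/D$ times that of any available point. By \eqref{eq:gain} and concavity, the same holds for its marginal gain.

Let $O=\{o_1,\dots,o_B\}$ be optimal. Give an element of $O$ the index $i$ if it lies in the stratum of $x_i$, and assign the remaining indices arbitrarily. Then $o_i$ is available at step $i$. With $\cS_i=\{x_1,\dots,x_{i-1}\}$, monotonicity and submodularity give
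\[
F(O)\le F(\cS)+\sum_i\big[F(\cS_i\cup\{o_i\})-F(\cS_i)\big]\le(1+D)F(\cS).
\]
By Theorem~\ref{thm:variance}, $D\lesssim L(B,1/\eps)^\nu$ for $\widehat P$ and $D\lesssim L(B,1/\eps)^{2\nu}$ for $P_\psi$.
\end{proof}

\subsection{Lower Bounds}

The next two lemmas concern noiseless variances with $0<\nu<1$. The first says that a bank spread over several distances from $x$ can predict $f(x)$ well. The second says that a bank confined to one distance cannot, although in low dimension it predicts one of its own members well.

\begin{lemma}[Extrapolation from Several Levels]
\label{lem:extrapolate}
Let $e$ and $v_y$, $y\in\cS$, be unit vectors with $\langle e,v_y\rangle=\zeta_y$ and $\langle v_y,v_z\rangle=\zeta_y\zeta_z$ for $y\ne z$. Suppose the $\zeta_y$ take $p$ distinct values in $(0,1/2]$, all integer multiples of some $\zeta>0$. Suppose each value is taken $R\ge p(6/(p\zeta))^{2p}$ times. Then for $r\le1$ the noiseless variance at $re$, given the points $rv_y$, is at most $Cr^{2\nu}p^{-\nu}$.
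\end{lemma}

\begin{proof}
Let $z_1<\dots<z_p$ be the values, and let $l_i=\prod_{i'\ne i}(1-z_{i'})/(z_i-z_{i'})$ be the Lagrange weights for extrapolation to $1$. Then
\[
\sum_i|l_i|\le\sum_i\frac{\zeta^{1-p}}{(i-1)!\,(p-i)!}=\frac{(2/\zeta)^{p-1}}{(p-1)!}\le\Big(\frac6{p\zeta}\Big)^p .
\]
Give weight $w_y=l_i/R$ to each point with $\zeta_y=z_i$, so that $\sum_yw_y^2\le1/p$. By \eqref{eq:sphere},
\[
\cR(w)=\sum_{j\ge0}a_j(r)\Big[\Big(1-\sum_il_iz_i^j\Big)^2+\sum_yw_y^2\big(1-\zeta_y^{2j}\big)\Big].
\]
The interpolation error $1-\sum_il_iz_i^j$ vanishes for $j<p$. For $j\ge p$, the divided-difference formula shows that it equals $\prod_i(1-z_i)$ times the sum of all monomials in $z_1,\dots,z_p$ of degree at most $j-p$. It therefore lies in $[0,1]$. So $\cR(w)\le T_p(r)+T_1(r)/p$, and \eqref{eq:tails} finishes the proof.
\end{proof}

\begin{lemma}[Thin Shells]
\label{lem:shell}
Let $|\cS|=n\ge2$, $\eta=n^{-3}$ and $0<r\le1$. Suppose $r^2\le\|y-x\|^2\le r^2e^\eta$ for all $y\in\cS$. Then, without noise:
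\begin{enumerate}
\item[(a)] $P(x\mid\cS)\gtrsim r^{2\nu}$;
\item[(b)] if all points lie in $\R^m$, $m\ge2$ and $n\ge2m^p$ for an integer $p\ge1$, then $P(y\mid\cS\setminus\{y\})\lesssim r^{2\nu}p^{-\nu}$ for some $y\in\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} Take $\tau=r^{-2}$ and $h(y)=(e^{-\tau\|y-x\|^2}-e^{-1})/(1-e^{-1})$. Then $h(x)=1$, and $\|h\|_\tau\le4$ by Lemma~\ref{lem:mult}(a). On $\cS$ we have $|h|\le(e^\eta-1)/(e-1)\le\eta$. Apply Lemma~\ref{lem:certificate} with $\beta=0$.

\emph{Part (b).} Move each $y$ radially to a point $\bar y$ on the sphere of radius $r$ about $x$, so that $\|y-\bar y\|\le\eta r$. The polynomials of degree below $p$ have dimension at most $m^p\le n/2$. Hence there are $k\ge n/2$ orthonormal vectors $\mu_1,\dots,\mu_k\in\R^{\cS}$ that annihilate these polynomials at the points $\bar y$. Write $f(y)=f(\bar y)+(f(y)-f(\bar y))$ and use \eqref{eq:sphere} for the first term. Bounding each sum over $i$ by a trace gives
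\[
\sum_i\mu_i^\top\Sigma_{\cS\cS}\mu_i\le n\delta,\qquad\delta=2T_p(r)+4\gamma(\eta r)\lesssim r^{2\nu}p^{-\nu}.
\]
Therefore $\operatorname{tr}\Sigma_{\cS\cS}^{-1}\ge\sum_i(\mu_i^\top\Sigma_{\cS\cS}\mu_i)^{-1}\ge k^2/(n\delta)\ge n/(4\delta)$. The diagonal entries of $\Sigma_{\cS\cS}^{-1}$ are the numbers $1/P(y\mid\cS\setminus\{y\})$, so one of these variances is at most $4\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
We build a pool in which every projection of small distortion sends some bank of the kind in Lemma~\ref{lem:extrapolate} into a thin shell.

\emph{Step 1: parameters.} Let $p=\lfloor\beta\log N/\log m\rfloor$, where $\beta>0$ is small and depends only on $\nu$. If $p=0$, the claim follows from $D_\nu\ge1$. Otherwise put
\[
g=\lceil9m\log N\rceil,\quad\zeta=\frac1{128p\lceil\sqrt g\rceil},\quad R=p\Big(\frac6{p\zeta}\Big)^{2p},\quad n=pR,\quad J=\lceil C_2pn^3\rceil,
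\]
with $C_2=C_2(\nu)$ fixed in Step 3. Note that $n\ge2m^p$. Choose a prime $q\in[\sqrt N/4,\sqrt N/2]$. Since $p\le\log N\le m$, both $g$ and $128pJR$ are at most $m^{Cp}\le N^{C\beta}$. For small $\beta$, both are therefore at most $N^{1/4}\le q$.

\emph{Step 2: the pools.} In the plane $\mathbb F_q^2$, take all lines in $g$ fixed directions. There are $gq$ such lines and $gq^2$ incidences $y\in\ell$. Let $U$ assign a \emph{level} $U_{\ell y}\in\{1,\dots,64p\}$ to each incidence. Choose orthonormal vectors $e_\ell$ and $o_y$, one for each line and each point, and define the unit vectors
\[
v_y=\sum_{\ell\ni y}\zeta U_{\ell y}\,e_\ell+\Big(1-\sum_{\ell\ni y}\zeta^2U_{\ell y}^2\Big)^{1/2}o_y .
\]
The squared coefficient of $o_y$ is at least $3/4$. The pool consists of the points $re_\ell$ and $rv_y$, for a small $r>0$, and we refer to them as $\ell$ and $y$. It has at most $2q^2\le N$ points. Adding points cannot reduce the least distortion, so it suffices to treat this pool.

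Two points lie on at most one common line. Hence, for each $\ell$, the vectors $e_\ell$ and $v_y$, $y\in\ell$, have the inner products required by Lemma~\ref{lem:extrapolate}, with $\zeta_y=\zeta U_{\ell y}$.

\emph{Step 3: there are few shell patterns.} It suffices to consider projections $\psi$ with $D_-D_+\le p^2$. These are injective. Incident pairs are at distance between $r$ and $2r$. Applying \eqref{eq:distortion} to noiseless banks of one point gives
\[
p^{-2}r^{2\nu}\lesssim\gamma\big(\|\psi(y)-\psi(\ell)\|\big)\lesssim p^2r^{2\nu}.
\]
Fix $r$ so small that this forces the projected distances to be at most $1$. Their squares then lie in an interval $[s_0,s_0(Cp^4)^{1/\nu}]$, where $s_0>0$ does not depend on $U$ or $\psi$. For large $C_2$, this interval is covered by the $J$ \emph{shells} $[s_0e^{j/n^3},s_0e^{(j+1)/n^3})$, $0\le j<J$.

The \emph{pattern} of $\psi$ records the shell of $\|\psi(y)-\psi(\ell)\|^2$ for every incidence. It is determined by the signs of $gq^2(J+1)\le N^2$ quadratic polynomials in the at most $2mq^2$ coordinates of the image. These polynomials do not depend on $U$. By the sign-pattern bound, the total number of patterns is at most $(100N^2)^{2mq^2}<2^{gq^2}$.

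\emph{Step 4: one array defeats every pattern.} Call a line \emph{rich} if one of its shells contains at least $R$ points at each of $p$ different levels. Fix a pattern, and draw the entries of $U$ independently and uniformly.

Suppose $\ell$ is not rich. Then we can attach to each shell a set of $p$ levels such that every other level occurs fewer than $R$ times in that shell. All but at most $64pJR\le q/2$ points of $\ell$ have their level in the set attached to their shell. There are at most $2^{64pJ}\le2^q$ choices of the sets and at most $2^q$ choices of these points. Each choice occurs with probability at most $64^{-q/2}$. So $\ell$ fails to be rich with probability at most $2^{-q}$.

Different lines use disjoint entries of $U$, so the probability that no line is rich is at most $2^{-gq^2}$. By Step 3 and a union bound, some $U$ has a rich line for every pattern. Fix this $U$.

\emph{Step 5: distortion in both directions.} Given $\psi$, take a rich line $\ell$. Let $\cS$ consist of $R$ of its points at each of $p$ levels, all in one shell, and let $r_1^2\le1$ be the left endpoint of that shell. Without noise, Lemmas~\ref{lem:extrapolate} and~\ref{lem:shell}(a) give
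\[
P(\ell\mid\cS)\lesssim r^{2\nu}p^{-\nu},\qquad P_\psi(\ell\mid\cS)\gtrsim r_1^{2\nu}.
\]
Hence $D_+\gtrsim(r_1/r)^{2\nu}p^\nu$.

By Lemma~\ref{lem:shell}(b), some $y\in\cS$ has $P_\psi(y\mid\cS\setminus\{y\})\lesssim r_1^{2\nu}p^{-\nu}$. In the original pool, no other point has a component along $o_y$. The term $j=1$ of \eqref{eq:sphere} therefore gives $P(y\mid\cS\setminus\{y\})\ge\frac34a_1(r)\gtrsim r^{2\nu}$. Hence $D_-\gtrsim(r/r_1)^{2\nu}p^\nu$. Multiplying the two bounds gives $D_-D_+\gtrsim p^{2\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take the pool $\{re_1,\dots,re_N\}$ with $e_i$ orthonormal, and work without noise. Suppose that for every $r$ some projection has distortion at most a fixed $D$. Let $\Delta$ be the diameter of its image. Banks of one point give $\gamma(\Delta)\le4D\gamma(r)$, so $\Delta\to0$ as $r\to0$.

Since $N\ge m+2$, there is $\mu\ne0$ with $\sum_y\mu_y=0$ and $\sum_y\mu_y\psi(y)=0$. Scale it so that $\mu_x=\|\mu\|_\infty=1$ for some $x$. In $\sum_{y,z}\mu_y\mu_ze^{-t\|\psi(y)-\psi(z)\|^2}$, the terms of order zero and one in $t$ cancel. Therefore
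\[
P_\psi(x\mid\cC\setminus\{x\})\le N^2\int\min(1,t\Delta^2)^2\rho(t)\,dt .
\]
The integral is $O(\Delta^2)$ for $\nu=1$ and $o(\Delta^2)$ for $\nu>1$. In both cases it is $o(\gamma(\Delta))$, and hence $o(\gamma(r))$. But $P(x\mid\cC\setminus\{x\})\ge a_1(r)\gtrsim\gamma(r)$. This contradicts \eqref{eq:distortion} for small $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(ii)]
Use Lemma~\ref{lem:extrapolate} with $r=1$, $\zeta=1/(2Ap)$, levels $\zeta,2\zeta,\dots,p\zeta$ and $R=\lceil p(12A)^{2p}\rceil$. Explicitly, take $x=e$ and $v_y=\zeta_ye+(1-\zeta_y^2)^{1/2}o_y$, with $e$ and the $o_y$ orthonormal. The bank has at most $A^{Cp}$ points, so we may take $p=\lfloor\log n/(C\log A)\rfloor$. If $p=0$, the claim follows from $\cR\ge P$. Otherwise $P(x\mid\cS)\lesssim p^{-\nu}$ for small noise.

The term $j=1$ of \eqref{eq:sphere} gives
\[
\cR(w)\ge a_1(1)\Big[\Big(1-\sum_yw_y\zeta_y\Big)^2+\tfrac34\|w\|_2^2\Big].
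\]
If $\|w\|_1\le A$, the first square is at least $1/4$. If $\|w\|_1>A$ and $w$ has at most $A$ non-zero entries, then $\|w\|_2\ge1$. In either case $\cR(w)\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:designlower}]
Random sign vectors provide unit vectors $v_1,\dots,v_B\in\R^m$ with $m\asymp\eps^{-2}\log B$ and $|\langle v_i,v_{i'}\rangle|\le\eps/2$ for $i\ne i'$. Fix $r\le1$ and an integer $M\ge1$. The rule is shown $M$ groups of $B$ points,
\[
z_{ji}=(4j/\eps,\;rv_i)\in\R^{m+1},\qquad1\le j\le M,\quad1\le i\le B .
\]
Stratum $i$ contains the $i$th point of each group. The true pool has one special group $j^*$, whose points are $(4j^*/\eps,0,re_i)$ with $e_i$ orthonormal. The points of the other groups are $(4j/\eps,rv_i,0)$. For every $j^*$, the map to the $z_{ji}$ is $\eps$-faithful.

The input of the rule does not depend on $j^*$. We can therefore choose $j^*$ so that the expected number of points selected from that group is at most $B/M$. The special group is itself feasible, and its kernel matrix dominates $a_1(r)I$. Hence $OPT\gtrsim B\gamma(r)$.

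At unit noise, $2F(\cT)=\log\det(I+\Sigma_{\cT\cT})$. For a subset $\cT$ of an ordinary group, split \eqref{eq:sphere} at degree $p$. Bounding the first part through its rank and the second through its trace gives
\[
2F(\cT)\le\binom{m+p-1}{p-1}\log(1+B)+|\cT|\,T_p(r).
\]
For a subset of the special group the same bound holds with $p=1$. Since $F$ is subadditive,
\begin{equation}
2\,\E F(\cS)\le M\binom{m+p-1}{p-1}\log(1+B)+B\,T_p(r)+\frac BM\,T_1(r). \label{eq:designlower}
\end{equation}

\emph{Part (i).} Take $r=1$ and $M=p=\lfloor\beta\log B/\log(1/\eps)\rfloor$, with $\beta>0$ a small constant. If $p=0$, the claim is trivial. Otherwise the binomial coefficient is at most $(e(1+m/p))^p\le(C\eps^{-3}/\beta)^p$, which is at most $\sqrt B$ for small $\beta$. By \eqref{eq:tails} and $p\lesssim\log B$, the right side of \eqref{eq:designlower} is $O(Bp^{-\nu})$, while $OPT\gtrsim B$.

\emph{Part (ii).} Take $p=2$, $r^2=B^{-1/4}$ and $M=\lceil B^{1/4}\rceil$, and let $\nu'=\min\{2,(1+\nu)/2\}$. The density $\rho$ has a finite moment of order $\nu'$, so $T_1(r)\lesssim r^2$ and $T_2(r)\lesssim r^{2\nu'}$. Since $m\lesssim B^{1/4}\log B$, the right side of \eqref{eq:designlower} is $O(B^{1/2}\log^2B+B^{1-\nu'/4})$. Here $OPT\gtrsim B^{3/4}$, so the claim holds with $c=(\nu'-1)/8$.
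\end{proof}

\end{document}
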